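# CLASSIFYING SUBSPACES WITH TWO-LAYER RELU NETWORKS: A SHORT PROOF BY RELATIVE ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two classes lie on two lines or two hyperplanes, gradient flow from small initialization moves the neurons of a two-layer ReLU network onto the normals of the class subspaces. The neurons may leave these normals during fitting, but they return in the limit. This *align, depart, realign* theorem is due to Anonymous (2026), who prove the return through max-margin KKT conditions for lines and through a variational problem over measures for hyperplanes. We give a short, self-contained proof of the full theorem in both models. One differential inequality for a two-term relative entropy replaces both realignment arguments. Early alignment follows from one monotone quantity per neuron, without computing the Clarke field at the normals. We also show that realignment takes finite time for two lines, which was previously known only conditionally.

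## 1 INTRODUCTION

The features that a ReLU network learns are chosen by a nonconvex and nonsmooth flow, and there are few data models in which this flow has been followed from initialization to its limit. Anonymous (2026), cited below as [ADR], did so for classes supported on two lines or two hyperplanes. To our knowledge, theirs is the only proof of that result.

Earlier work offers tools for the two ends of training. Near the origin, each neuron approximately ascends a fixed correlation function (Maennel et al., 2018; Min et al., 2024; Kumar & Haupt, 2024; Boursier & Flammarion, 2025). At late times, limit directions on separable finite data satisfy max-margin KKT conditions (Lyu & Li, 2020). [ADR] takes the KKT route for lines. Hyperplane data have no margin, so it develops a separate and longer argument for them.

We treat the two cases together, starting from the following observation.

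> *The normal component of a neuron grows at least at the relative rate of a perfectly aligned neuron, while misalignment lowers the total score per unit of squared norm. A relative entropy turns this gap into convergence.*

Our contributions are:

1. One proof of realignment for both models. It uses the data only through a tail condition that is read off from the asymptotics of the residuals.
2. Direct proofs of early alignment, from two sign conditions for lines and one gradient lower bound for hyperplanes.
3. Finite-time realignment for lines, without the extra hypothesis in [ADR, Proposition 12].

**Notation.** $\Pi_V$ is the orthogonal projection onto $V$, and $\widehat z=z/\|z\|$. Labels $c$ and orientations $\tau$ take the values $\pm1$. Relations involving time derivatives hold almost everywhere. The letter $C$ denotes a positive constant that may change from line to line.

## 2 SETUP AND DATA GEOMETRY

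The setting is that of [ADR].

**Data models.** Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$, where both labels have positive probability and $X\in S_Y\setminus\{0\}$ for two subspaces $S_\pm$. Put $K=S_+\cap S_-$. We have $S_c=K\oplus\mathbb Ru_c$ for unit vectors $u_c\perp K$ with $\langle u_+,u_-\rangle=\cos\theta$ and $\theta\in(0,\pi/2]$. Let $U=\operatorname{span}\{u_+,u_-\}$.

- **Two lines.** Here $K=\{0\}$, $X$ takes finitely many values, and all four half-lines carry mass.
- **Two hyperplanes.** Here $d\ge3$, $K=U^\perp$ and $\mathbb E\|X\|^{-1}<\infty$. Given $Y=c$, the direction $\widehat X$ is uniform on the unit sphere of $S_c$ and independent of $\|X\|$.

In both models $Z=\langle X,u_Y\rangle$ is almost surely nonzero, and $\Pi_UX=Zu_Y$. Let $\pm n_c$ be the unit vectors of $U$ orthogonal to $u_c$. Define the four oriented normals $\nu_c^\tau\in\{\pm n_{-c}\}$ and their cones by
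$$\tau u_c=\sin\theta\,\nu_c^\tau+\cos\theta\,\tau u_{-c},\qquad \mathcal C(\nu_c^\tau)=\operatorname{cone}\{\nu_c^\tau,\tau u_c\}.$$

**Assumption 1** (Integrability). *$\mathbb E[\|X\|^2e^{q\|X\|}]<\infty$ for every $q>0$.*

This is assumed throughout.

**Network and training.** With $\sigma(u)=\max\{u,0\}$, the network and the loss are
$$f(X)=\sum_{j=1}^m v_j\sigma(\langle w_j,X\rangle),\qquad \mathcal L=\mathbb E\,e^{-Yf(X)}.$$
Fix unit vectors $\bar w_j$ and signs $s_j$. A *trajectory* is any locally absolutely continuous solution $\xi=(w_j,v_j)_j$ of
$$\dot\xi\in-\partial\mathcal L(\xi),\qquad w_j(0)=\varepsilon\bar w_j,\qquad v_j(0)=\varepsilon s_j,$$
where $\partial$ is the Clarke subdifferential. We write $r_j=\|w_j\|$.

**Active and residual moments.** Set
$$M_c^\tau=\mathbb E\big[|Z|\mathbf 1_{\{Y=c,\ \tau Z>0\}}\big],\qquad R_c^\tau(t)=\mathbb E\big[|Z|e^{-Yf(X)}\mathbf 1_{\{Y=c,\ \tau Z>0\}}\big]>0.$$

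**Assumption 2** (Balance). *$\Delta:=\min_{c,\tau}\,(M_c^\tau-\cos\theta\,M_{-c}^\tau)>0$.*

**Exceptional directions for hyperplanes.** In this model $M_c^\tau=M_c$ does not depend on $\tau$. With $P_c=\Pi_{S_c}$, spherical symmetry gives
$$\Phi_s(z):=s\,\mathbb E[Y\sigma(\langle z,X\rangle)]=M_s\|P_sz\|-M_{-s}\|P_{-s}z\|.\tag{1}$$
This function is smooth on $\Omega=\mathbb S^{d-1}\setminus\{\pm n_+,\pm n_-\}$. Its spherical gradient there is
$$g_s(z)=(I-zz^\top)\,s\,\mathbb E\big[YX\mathbf 1_{\{\langle z,X\rangle>0\}}\big],\tag{2}$$
and $\dot z=g_s(z)$ is the *ideal flow*. The exceptional set $\mathcal E_s$ consists of $\pm n_s$ and of the points whose ideal orbit stays in $\Omega$ and approaches $\mathcal K=K\cap\mathbb S^{d-1}$. It has measure zero (Appendix D.2).

## 3 MAIN RESULTS

The next two statements are Theorems 3.1 and 3.2 of [ADR].

**Theorem 3.1** (Two lines). *Suppose that Assumption 2 holds and that $\Pi_U\bar w_j\notin\mathbb Rn_{s_j}$ for all $j$. Put $t_0=\pi/\Delta\le2(\pi-\theta)/\Delta$. There is $\varepsilon_0>0$, independent of the initial directions, such that every trajectory with $\varepsilon<\varepsilon_0$ has the following properties for all $j$.*

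1. *$\Pi_Uw_j(t_0)$ is a positive multiple of some $\nu_j\in\{\pm n_{-s_j}\}$, and $\Pi_{U^\perp}w_j$ is constant on $[0,\infty)$.*
2. *$\Pi_Uw_j(t)\in\mathcal C(\nu_j)$ for $t\ge t_0$. If all four normals occur among the $\nu_j$, then $\mathcal L(t)=O(t^{-1})$, $\|\Pi_Uw_j(t)\|\to\infty$ and $\widehat w_j(t)\to\nu_j$.*

**Theorem 3.2** (Two hyperplanes). *Suppose that Assumption 2 holds, and let $\mathcal Z_s\subset\mathbb S^{d-1}\setminus\mathcal E_s$ be compact for $s=\pm1$. There are $t_0<\infty$ and $\varepsilon_0>0$ such that every trajectory with all $\bar w_j\in\mathcal Z_{s_j}$ and $\varepsilon<\varepsilon_0$ has the following properties for all $j$.*

1. *$\widehat w_j(t_0)=\nu_j\in\{\pm n_{-s_j}\}$.*
2. *$w_j(t)\in\mathcal C(\nu_j)\subset U$ for $t\ge t_0$. If all four normals occur among the $\nu_j$, then $\mathcal L(t)=\Theta(t^{-1/2})$, $\|w_j(t)\|\to\infty$ and $\widehat w_j(t)\to\nu_j$.*

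**Remark 1.** As in [ADR], $\varepsilon_0$ is $m^{-1/2}$ times a constant determined by the data and, for hyperplanes, by $\mathcal Z_\pm$. Once the neurons are aligned, part 2 uses neither Assumption 2 nor the smallness of $\varepsilon$.

The proof also yields the following addition, which [ADR] obtains for hyperplanes but leaves conditional for lines.

**Theorem 3.3** (Finite-time realignment). *In either theorem, if all four normals occur, then each $\Pi_Uw_j(t)$ is a positive multiple of $\nu_j$ for all sufficiently large $t$.*

**What is simplified.** The table lists the steps that change.

| Step | In [ADR] | Here |
|---|---|---|
| Alignment, lines | Clarke sets, four-region analysis, nonvanishing estimate | Two sign conditions |
| Alignment, hyperplanes | Completed field, critical points, local attraction and repulsion, basins | One gradient bound and a compactness argument |
| Energy identity | Chain rule for the nonsmooth population loss | A computation in planar coordinates |
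| Realignment, lines | Margin monotonicity, KKT limits, group survival, KKT rigidity | Proposition 2 |
| Realignment, hyperplanes | Margin barriers, exposed faces, optimal measure, dissipation gap | Proposition 2 again |

**Connections with prior work.** We keep several ideas of [ADR]: the planar coordinates and cone barriers, the Gronwall estimate for the components in $K$, fitting by dissipation, the pairwise quantity of its Lemma 10, the potential (1) with a finite-cover comparison, and the tail asymptotics. All of them are proved here, and no result of [ADR] is assumed.

Relative entropy is the classical Lyapunov function of replicator dynamics (Hofbauer et al., 1979). For networks, Chizat & Bach (2020, Section 4) view normalized squared norms as a mirror ascent when the directions are frozen. Telgarsky (2022) uses a related potential for the mass on good neurons when rotation is limited. Our contribution is to apply the entropy to the *normal components* divided by the *full* norm. It then measures rotation as well as the distribution of mass, and it needs no margin.

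## 4 PHASE I: EARLY ALIGNMENT

This section and the next outline the argument. The complete proofs are in Appendices A–C.

**Two lines.** While the outputs are small, balance makes $|\langle w_j,u_{s_j}\rangle|$ increase and $|\langle w_j,u_{-s_j}\rangle|$ decrease to zero, each at speed at least $r_j\Delta/2$. The arctangent of the second divided by the first therefore vanishes by time $\pi/\Delta$.

**Two hyperplanes.** Balance implies that $g_s$ can be small only near $\mathcal K$. The target normals are the maximizers of $\Phi_s$, and they lie strictly above the level of $\mathcal K$. A nonexceptional neuron passes that level. It then gains potential at a fixed rate until it reaches a maximizer.

## 5 PHASE II: CONE INVARIANCE, ENTROPY DECAY, AND REALIGNMENT

After alignment the neurons stay in their cones, and the two orientations decouple. Fix one of them, and let $N$ be its total squared norm. Let $x_c$ be the fraction of $N$ carried by the normal components of the neurons of sign $c$. Let $y_c$ be the score of class $c$ divided by $N\sin\theta$. For any fixed positive weights with $\omega_++\omega_-=1$,
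$$\frac{d}{dt}\sum_c\omega_c\log\frac{\omega_c}{x_c}\ \le\ 2\sin\theta\sum_cR_c\,(y_c-\omega_c).$$
Misalignment makes $y_++y_-<1$. For suitable $\omega$, the class with the larger value of $y_c/\omega_c$ has asymptotically the smaller residual. Both effects make the right side negative, and we obtain $x\to\omega$. Since the weights sum to one, the normal components carry all of the norm in the limit.

## 6 CONCLUSION AND DISCUSSION

Realignment has the same cause in both models. Their different tails determine only the weights $\omega$ and the rate of the loss.

**Limitations.** We do not revisit the results of [ADR] outside its two main theorems, such as the sharper alignment time for equal moments, the imbalanced regime, and the probability of selecting all four normals. Like the original, our proof needs exact subspace support and continuous time.

## A PROOFS COMMON TO BOTH MODELS

### A.1 Clarke dynamics and small outputs

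We use two textbook facts about nonsmooth flows.

- If an integrable random function is Lipschitz near a point with an integrable constant, then so is its expectation. Every Clarke subgradient of the expectation at that point is the expectation of a measurable selection of sample subgradients (Clarke, 1983, Theorem 2.7.2).
- An upper semicontinuous differential inclusion with nonempty compact convex values has local solutions (Aubin & Cellina, 1984, Section 2.1).

Both apply by Assumption 1. The first, with the chain rule, gives
$$\dot w_j=v_j\,\mathbb E[Ye^{-Yf}\alpha_jX],\qquad \dot v_j=\mathbb E[Ye^{-Yf}\sigma(\langle w_j,X\rangle)].\tag{3}$$
Here $\alpha_j\in[0,1]$ equals $1$ where $\langle w_j,X\rangle>0$ and $0$ where $\langle w_j,X\rangle<0$.

**Lemma 1** (Comparison). *Let $\psi$ be absolutely continuous on $[a,b]$, and let $\lambda\ge0$ be integrable. If $\dot\psi\le-\lambda$ on $\{\psi>0\}$, then $\psi(b)\le\max\{0,\psi(a)-\int_a^b\lambda\}$.*

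*Proof.* Suppose $\psi(b)>0$, and take the least $a'\ge a$ with $\psi>0$ on $(a',b]$. Then $\psi(a')\ge\psi(b)+\int_{a'}^b\lambda>0$, which forces $a'=a$. □

The next lemma is standard; compare Du et al. (2018) and Kumar & Haupt (2024).

**Lemma 2** (Balance and small outputs). *Every trajectory extends to $[0,\infty)$ and satisfies $v_j=s_jr_j\ne0$. Given $T,\delta>0$, if $m\varepsilon^2$ is small enough in terms of $T$, $\delta$ and the data, then*
$$\mathbb E\big[\|X\|\,|e^{-Yf}-1|\big]\le\delta\quad\text{on }[0,T].\tag{4}$$

*Proof.* By (3), $\langle w_j,\dot w_j\rangle=v_j\dot v_j$, so $|v_j|=r_j$. Hence $|f(X)|\le Q\|X\|$ for $Q=\sum_jv_j^2$. Since $ue^{-u}\le u$ for all real $u$,
$$\dot Q=2\mathbb E[Yfe^{-Yf}]\le2Q\,\mathbb E\|X\|,\qquad\text{so}\qquad Q(t)\le m\varepsilon^2e^{2t\mathbb E\|X\|}.$$
This excludes blow-up, and gives (4) by dominated convergence. On bounded intervals (3) gives $|\dot v_j|\le C|v_j|$, so $v_j$ never vanishes. □

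### A.2 Planar coordinates and cone invariance

Give neuron $j$, of sign $c=s_j$, an orientation $\tau=\tau_j$. Put $\nu_j=\nu_c^\tau$ and
$$h_j=\langle w_j,\nu_j\rangle,\qquad k_j=\langle w_j,\tau u_{-c}\rangle,\qquad p_j=\langle w_j,\tau u_c\rangle=\sin\theta\,h_j+\cos\theta\,k_j.$$
Thus $(h_j,k_j)$ are orthonormal coordinates of $\Pi_Uw_j$.

Suppose that $\Pi_Kw_j=0$ and $p_j>0$. The preactivation is then $\tau Zp_j$ on class $c$ and $\tau Zk_j$ on class $-c$. So (3) gives $\Pi_U\dot w_j=\tau r_j(R_c^\tau u_c-B_ju_{-c})$, where $B_j=\mathbb E[\tau Z\alpha_je^{-Yf}\mathbf 1_{\{Y=-c\}}]$. In coordinates,
$$\dot h_j=\sin\theta\,r_jR_c^\tau,\qquad \dot k_j=r_j(\cos\theta\,R_c^\tau-B_j),\qquad \dot p_j=r_j(R_c^\tau-\cos\theta\,B_j),\tag{5}$$
and
$$B_j\le R_{-c}^\tau\ \text{ always},\qquad B_j=R_{-c}^\tau\ \text{ if }k_j>0,\qquad B_j=-R_{-c}^{-\tau}\ \text{ if }k_j<0.\tag{6}$$

Call the network *aligned* if the orientations can be chosen so that $\Pi_Kw_j=0$, $k_j=0$ and $p_j>0$ for all $j$. Part 1 of each theorem asserts this at time $t_0$.

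For hyperplanes we need one fact about the sphere. Given $Y=c$, the variable $\langle\widehat X,u_c\rangle$ has density proportional to $(1-u^2)^{(d-4)/2}$, which is continuous and positive at $0$. With $F(u)=\mathbb P(0<\langle\widehat X,u_c\rangle\le u\mid Y=c)$, it follows that
$$F(u)/u\ \text{ is bounded on }(0,\infty)\text{ and has a positive limit as }u\downarrow0.\tag{7}$$

**Proposition 1** (Invariance). *If the network is aligned at $t_0$, then for all $t\ge t_0$ and all $j$ we have $\Pi_Kw_j=0$, $p_j>0$, $k_j\ge0$ and $\Pi_Uw_j\in\mathcal C(\nu_j)$.*

*Proof.* Work first on a compact interval $[t_0,t_1]$ on which every $p_j$ is positive. Constants may depend on this interval.

**The components in $K$ stay zero.** Only hyperplanes need an argument. Let $b_j=\Pi_Kw_j$, let $\bar f$ be the network with input weights $\Pi_Uw_j$, and let $\bar\alpha_j=\mathbf 1_{\{\langle\Pi_Uw_j,X\rangle>0\}}$. Reversing the sign of $\Pi_KX$ preserves the data law, $\bar f$ and $\bar\alpha_j$. Hence $\mathbb E[Ye^{-Y\bar f}\bar\alpha_j\langle b_j,X\rangle]=0$, and
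$$\langle b_j,\dot b_j\rangle=\mathbb E\big[v_jY(e^{-Yf}-e^{-Y\bar f})\bar\alpha_j\langle b_j,X\rangle\big]+\mathbb E\big[v_jYe^{-Yf}(\alpha_j-\bar\alpha_j)\langle b_j,X\rangle\big].$$
We have $|f|,|\bar f|\le C\|X\|$ and $|f-\bar f|\le C\|X\|\sum_i\|b_i\|$. By Assumption 1, the first term is at most $C\|b_j\|\sum_i\|b_i\|$.

In the second term, $(\alpha_j-\bar\alpha_j)\langle b_j,X\rangle\ge0$ because subgradients of $\sigma$ are monotone. So the class $-s_j$, on which $v_jY<0$, contributes at most zero. On the class $s_j$, the inequality $\alpha_j\ne\bar\alpha_j$ requires $p_j|\langle\widehat X,u_{s_j}\rangle|\le\|b_j\|$. Within this class, that event is independent of $\|X\|$ and has probability at most $C\|b_j\|$ by (7). The second term is therefore at most $C\|b_j\|^2$. Gronwall's inequality now gives $\sum_j\|b_j\|^2=0$.

**The cones are preserved.** Equations (5) and (6) apply. The coordinate $h_j$ increases. Also $\dot k_j>0$ where $k_j<0$, so $k_j\ge0$ by Lemma 1. Thus $p_j\ge\sin\theta\,h_j(t_0)>0$. This bound does not depend on $t_1$, so no $p_j$ ever reaches zero and $t_1$ is arbitrary.

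Finally let $\ell_j=\cos\theta\,h_j-\sin\theta\,k_j$, so that $\ell_j(t_0)\ge0$. Where $\ell_j<0$ we have $k_j>0$, and hence $\dot\ell_j=\sin\theta\,r_jB_j>0$. By Lemma 1, $\ell_j\ge0$. The inequalities $h_j,k_j,\ell_j\ge0$ describe $\mathcal C(\nu_j)$, also when $\theta=\pi/2$. □

### A.3 Fitting

In A.3 and A.4, assume that the network is aligned at $t_0$, that all four normals occur, and that $t\ge t_0$. Fix an orientation $\tau$ and drop it from the notation. Let $J_c$ be the nonempty set of neurons with this orientation and sign $c$. Sums over $j$ run over $J_+\cup J_-$ unless stated otherwise.

By Proposition 1, neurons of the other orientation vanish on $\{\tau Z>0\}$. On $\{Y=c,\ \tau Z>0\}$ we therefore have $Yf=|Z|m_c$, with the *score*
$$m_c=\sum_{j\in J_c}r_jp_j-\sum_{j\in J_{-c}}r_jk_j.\tag{8}$$
Define
$$\Lambda_c(q)=\mathbb E\big[e^{-q|Z|}\mathbf 1_{\{Y=c,\ \tau Z>0\}}\big],\qquad A_c=-\Lambda_c'.$$
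Both functions are positive and decrease to zero, and $R_c=A_c(m_c)$. The loss $\mathcal L$ is the sum over the two orientations of $L=\Lambda_+(m_+)+\Lambda_-(m_-)$.

Put $D_c=\cos\theta\,R_c-R_{-c}$. For $j\in J_c$, equations (3), (5) and (6) give
$$\begin{aligned}\dot h_j&=\sin\theta\,R_cr_j,\qquad\qquad \dot k_j=D_cr_j\mathbf 1_{\{k_j>0\}}\ \ge\ D_cr_j,\\ \dot r_j&=R_cp_j-R_{-c}k_j=\sin\theta\,R_ch_j+D_ck_j.\end{aligned}\tag{9}$$
Here we used that $\dot k_j=0$ almost everywhere on $\{k_j=0\}$.

**Lemma 3** (Fitting). *We have $-\dot L\ge(R_+^2+R_-^2)/C$. Moreover $m_c\to\infty$ and $\int^\infty R_c\,dt=\infty$ for both $c$, and $h_j\to\infty$ for every $j$.*

*Proof.* By (8) and (9),
$$-\dot L=\sum_cR_c\dot m_c=\sum_c\sum_{j\in J_c}\Big[\dot r_j(R_cp_j-R_{-c}k_j)+r_j(\sin\theta\,R_c\dot h_j+D_c\dot k_j)\Big]=\sum_j(\dot r_j^2+\dot h_j^2+\dot k_j^2).$$
Since $\dot h_j\ge\sin\theta\,h_j(t_0)R_c$, the first claim follows.

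Thus $R_+^2+R_-^2$ is integrable and tends to zero along some sequence of times. Along it, both scores diverge and $L\to0$. Since $L$ is monotone, $L\to0$ as $t\to\infty$, and so $m_c\to\infty$.

Next, $m_c\le\sum_{J_c}r_j^2$ and $\dot r_j\le R_cr_j$ on $J_c$, which forces $\int^\infty R_c=\infty$. Then $\dot h_j\ge\sin\theta\,R_ch_j$ gives $h_j\to\infty$. □

### A.4 The entropy argument

We say that weights $\omega_\pm>0$ with $\omega_++\omega_-=1$ satisfy the *tail condition* if
$$\limsup_{q\to\infty}\frac{A_c(\lambda\omega_cq)}{A_{-c}(\omega_{-c}q)}<1\qquad\text{for both }c\text{ and every }\lambda>1.\tag{T}$$
Such weights are exhibited in B.2 and C.2. Define
$$N=\sum_jr_j^2,\qquad x_c=\frac1N\sum_{j\in J_c}h_j^2,\qquad y_c=\frac{m_c}{N\sin\theta}.$$

**Proposition 2** (Realignment). *Under (T), $x\to\omega$, $y\to\omega$, and $\widehat w_j\to\nu_j$ for every $j\in J_+\cup J_-$.*

*Proof.* **Step 1: comparing $x$ and $y$.** Let $\chi=1-x_+-x_-=N^{-1}\sum_j(r_j^2-h_j^2)\ge0$. By (8),
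$$m_++m_-=\sum_jr_j(p_j-k_j)\le\sin\theta\sum_jr_jh_j\le\frac{\sin\theta}2\sum_j(r_j^2+h_j^2).$$
Also, $k_j$ and $r_j-h_j$ both lie in $[0,\sqrt{\chi N}]$, and we may insert these bounds into (8). The two observations give
$$y_++y_-\le1-\chi/2,\qquad |x_c-y_c|\le C\sqrt\chi.\tag{10}$$

**Step 2: the entropy inequality.** Put
$$V=\sum_c\omega_c\log\frac{\omega_c}{x_c}=\chi+\sum_c\omega_c\Big(\frac{x_c}{\omega_c}-1-\log\frac{x_c}{\omega_c}\Big).$$
The second form shows that $V\ge0$, and that $V\to0$ exactly when $x\to\omega$. By (8) and (9), $\dot N=2\sum_cR_cm_c$. Since $r_j\ge h_j$, the logarithmic derivative of $\sum_{J_c}h_j^2$ is at least $2\sin\theta\,R_c$. Therefore
$$\dot V\le2\sin\theta\sum_cR_c\,(y_c-\omega_c).\tag{11}$$

**Step 3: the entropy tends to zero.** Fix $\eta>0$, and let $\varrho_c=R_c/(R_++R_-)$. We claim that there is $\delta>0$ with $\langle\varrho,y-\omega\rangle\le-\delta$ at all sufficiently late times at which $V\ge\eta$.

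Suppose not. At late times $y_\pm>0$ and $y_++y_-\le1$. So there are times $t_n\to\infty$ with $V(t_n)\ge\eta$, along which $y\to y^*$ and $\varrho\to\varrho^*$, where $\langle\varrho^*,y^*-\omega\rangle\ge0$. Write $y^*=\kappa\omega+(e,-e)$ with $\kappa=y_+^*+y_-^*\le1$. Then
$$0\le(\kappa-1)\langle\varrho^*,\omega\rangle+e\,(\varrho_+^*-\varrho_-^*).\tag{12}$$
If $e>0$, then $m_+/\omega_+\ge\lambda m_-/\omega_-$ for some $\lambda>1$ and all large $n$. Since $A_+$ decreases, (T) with $q=m_-/\omega_-\to\infty$ gives $\varrho_+^*<\varrho_-^*$. In the same way, $e<0$ gives $\varrho_+^*>\varrho_-^*$.

As $\langle\varrho^*,\omega\rangle>0$, inequality (12) forces $e=0$ and $\kappa=1$. So $y(t_n)\to\omega$. By (10), $\chi(t_n)\to0$ and $x(t_n)\to\omega$, contradicting $V(t_n)\ge\eta$. This proves the claim.

By (11), at late times $\dot V\le-2\delta\sin\theta\,(R_++R_-)$ on $\{V>\eta\}$. Lemmas 1 and 3 show that eventually $V\le\eta$. Hence $V\to0$. It follows that $x\to\omega$ and $\chi\to0$, and (10) gives $y\to\omega$.

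**Step 4: individual neurons.** For $i,j\in J_c$, (9) gives
$$\frac d{dt}(r_ir_j-h_ih_j-k_ik_j)=k_j(D_cr_i-\dot k_i)+k_i(D_cr_j-\dot k_j)\le0.$$
Using $h_i\le r_i$ and $k_j\le r_j$, we obtain $r_i(r_j-h_j)\le C+k_ir_j$. Thus
$$1-\langle\widehat w_j,\nu_j\rangle=1-\frac{h_j}{r_j}\le\frac{C}{r_ir_j}+\frac{k_i}{r_i}.$$
At each time, take $i\in J_c$ with the largest norm. Then $r_i^2\ge x_cN/m$, so $k_i/r_i\le\sqrt{m\chi/x_c}\to0$. Also $r_ir_j\to\infty$ by Lemma 3. □

## B PROOF FOR THE TWO-LINE MODEL

### B.1 Early alignment

By (3), $\dot w_j\in U$, so $\Pi_{U^\perp}w_j$ is constant. Choose $\varepsilon_0$ so that (4) holds with $T=t_0=\pi/\Delta$ and $\delta=\Delta/2$. On $[0,t_0]$ we then have $\sum_{c,\tau}|R_c^\tau-M_c^\tau|\le\Delta/2$, and hence
$$R_c^\tau\ \ge\ R_c^\tau-\cos\theta\,R_{-c}^\tau\ \ge\ \Delta/2\qquad\text{for all }c,\tau.$$
The hypothesis on $\bar w_j$ says that $\langle\bar w_j,u_{s_j}\rangle\ne0$. Choose $\tau_j$ so that $p_j(0)>0$. As long as $p_j>0$, equations (5) and (6) give
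$$\dot p_j\ge\frac\Delta2r_j,\qquad\qquad \frac d{dt}|k_j|\le-\frac\Delta2r_j\quad\text{where }k_j\ne0.$$
In particular $p_j$ stays positive. Let $\psi=\arctan(|k_j|/p_j)<\pi/2$. Since $p_j,|k_j|\le r_j$,
$$\dot\psi\le-\frac\Delta2\cdot\frac{r_j(p_j+|k_j|)}{p_j^2+k_j^2}\le-\frac\Delta2\qquad\text{on }\{\psi>0\}.$$
Lemma 1 gives $k_j(t_0)=0$, so the network is aligned at $t_0$.

### B.2 Tail condition and loss rate

Proposition 1 gives cone invariance. Now suppose that all four normals occur, and fix an orientation. Let $a_c>0$ be the smallest value of $|Z|$ on the corresponding half-line of class $c$. Then, for some $C_c>0$,
$$A_c(q)\sim C_ce^{-a_cq}\quad(q\to\infty),\qquad\qquad A_c\ge a_c\Lambda_c.\tag{13}$$
With $\omega_c$ proportional to $1/a_c$, the ratio in (T) tends to $0$. Lemma 3 and Proposition 2 give $\|\Pi_Uw_j\|\ge h_j\to\infty$ and $\widehat w_j\to\nu_j$.

Lemma 3 and (13) also give $-\dot L\ge L^2/C$, so $L=O(1/t)$. Adding the two orientations proves Theorem 3.1. □

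## C PROOF FOR THE TWO-HYPERPLANE MODEL

### C.1 Early alignment

Fix a sign $s$, and write $\Phi=\Phi_s$ and $g=g_s$.

**Lemma 4** (Small gradients occur only near $\mathcal K$). *If $z_n\in\Omega$, $z_n\to z\in\mathbb S^{d-1}$ and $g(z_n)\to0$, then $z\in\mathcal K$.*

*Proof.* Along a subsequence, $P_cz_n/\|P_cz_n\|$ converges to a unit vector $e_c\in S_c$ for both $c$, and $P_cz=\|P_cz\|e_c$. By (1), $M_+e_+-M_-e_-=\lambda z$ for some real $\lambda$. Applying $P_c$ shows that $P_ce_{-c}$ is a multiple of $e_c$. With $\gamma=\langle e_+,e_-\rangle$, we obtain
$$P_ce_{-c}=\gamma e_c,\qquad M_+-\gamma M_-=\lambda\|P_+z\|,\qquad \gamma M_+-M_-=\lambda\|P_-z\|.$$
The first identity gives $\Pi_Ke_{-c}=\gamma\,\Pi_Ke_c$ for both $c$.

If $|\gamma|<1$, both of these projections vanish. Then $e_c=\pm u_c$ and $|\gamma|=\cos\theta$. By Assumption 2, the other two identities give $\lambda>0$ and $\lambda<0$, which is impossible.

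Hence $e_+=\pm e_-\in K$. So $P_cz\in K$ for both $c$, which means that $z\perp u_\pm$ and $z\in\mathcal K$. □

**The extrema of $\Phi$.** By Lemma 4, every extremum of $\Phi$ on the sphere is a normal or lies in $\mathcal K$. The values at $\pm n_s$, on $\mathcal K$, and at $\pm n_{-s}$ are, respectively,
$$-M_{-s}\sin\theta\ <\ M_s-M_{-s}\ <\ M_s\sin\theta=:\Phi^*.$$
The inequalities follow from Assumption 2 and $1-\sin\theta\le\cos\theta$. Thus the minimizers are exactly $\pm n_s$, and the maximizers are exactly $\pm n_{-s}$.

Fix $\beta$ with $M_s-M_{-s}<\beta<\Phi^*$. The set $\{\Phi\ge\beta\}$ is compact and disjoint from $\mathcal K$. By Lemma 4, there is $g_0>0$ with $\|g\|\ge g_0$ on $\Omega\cap\{\Phi\ge\beta\}$.

Call an absolutely continuous curve on the sphere a *$\delta$-path* if $\|\dot z-g(z)\|\le\delta$ at almost every time at which $z\in\Omega$. By (2) and (3), the direction of a neuron of sign $s$ is a $\delta$-path while (4) holds.

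**Passing the level $\beta$.** Let $z_0\in\mathcal Z_s$. We claim that there are $T\ge0$ and $\delta>0$ such that every $\delta$-path starting near $z_0$ has $\Phi(z(T))>\beta$. If $\Phi(z_0)>\beta$, take $T=0$.

Otherwise $\{\Phi(z_0)\le\Phi\le\beta\}$ is a compact subset of $\Omega$, because $z_0\ne\pm n_s$. A smooth gradient orbit confined to a compact set approaches the zeros of the gradient. So if the ideal orbit of $z_0$ stayed in this set, it would approach $\mathcal K$, contrary to $z_0\notin\mathcal E_s$. Since $\Phi$ is nondecreasing along the orbit, a compact arc of it in $\Omega$ ends in $\{\Phi>\beta\}$. The field $g$ is Lipschitz near this arc, and Gronwall's inequality proves the claim.

A finite cover of $\mathcal Z_s$ now gives $T_1$ and $\delta_1>0$ such that every $\delta_1$-path from $\mathcal Z_s$ enters $\{\Phi>\beta\}$ by time $T_1$.

**Reaching the maximum.** Let $\delta=\min\{\delta_1,g_0/2\}$. Along a $\delta$-path,
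$$\frac d{dt}\Phi(z)=\langle g,\dot z\rangle\ge\|g\|(\|g\|-\delta)\ge g_0^2/2\qquad\text{where }\beta\le\Phi(z)<\Phi^*.$$
Apply Lemma 1 to $\Phi^*-\Phi(z)$ from the time of entry. The path cannot return to the level $\beta$, and it lies in $\{\pm n_{-s}\}$ from time $T_1+2(\Phi^*-\beta)/g_0^2$ on.

Let $t_0$ be the larger of these times for the two signs. Choose $\varepsilon_0$ so that (4) holds on $[0,t_0]$ with the smaller of the two values of $\delta$. The network is then aligned at $t_0$.

### C.2 Tail condition and loss rate

Proposition 1 gives $w_j\in\mathcal C(\nu_j)$ for $t\ge t_0$. Now suppose that all four normals occur, and fix an orientation. Let
$$F_c(u)=\mathbb P(Y=c,\ 0<\tau Z\le u)=\mathbb E\big[F(u/\|X\|)\mathbf 1_{\{Y=c\}}\big].$$
By (7), $\mathbb E\|X\|^{-1}<\infty$ and dominated convergence, $F_c(u)/u$ is bounded and has a limit $C_c>0$ as $u\downarrow0$. Fubini's theorem and dominated convergence give, as $q\to\infty$,
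$$\Lambda_c(q)=\int_0^\infty e^{-u}F_c(u/q)\,du\sim\frac{C_c}q,\qquad A_c(q)=\frac1q\int_0^\infty(u-1)e^{-u}F_c(u/q)\,du\sim\frac{C_c}{q^2}.\tag{14}$$
With $\omega_c$ proportional to $\sqrt{C_c}$, the ratio in (T) tends to $\lambda^{-2}<1$. Lemma 3 and Proposition 2 give $r_j\to\infty$, $\widehat w_j\to\nu_j$ and $m_c\sim\omega_cN\sin\theta$.

By (14), both $L$ and $\dot N=2\sum_cR_cm_c$ are $\Theta(1/N)$. Hence $N^2=\Theta(t)$ and $L=\Theta(t^{-1/2})$. Adding the two orientations proves Theorem 3.2. □

## D ADDITIONAL RESULTS

Nothing in this appendix is used for Theorems 3.1 and 3.2.

### D.1 Proof of Theorem 3.3

Fix an orientation. It suffices to find $\zeta>0$ such that eventually $R_{-c}\ge(\cos\theta+\zeta)R_c$ for both $c$. Indeed, (9) then gives $\dot k_j\le-\zeta h_j(t_0)R_c$ on $\{k_j>0\}$, and Lemmas 1 and 3 show that eventually $k_j=0$.

**Hyperplanes.** By (14) and $y\to\omega$, we have $R_-/R_+\to1$, which is enough.

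**Lines.** By (13), $R_-/R_+\sim e^G$, where $G=a_+m_+-a_-m_-+\log(C_-/C_+)$. Put $I_c=\sum_{J_c}r_j\dot k_j$. Differentiate (8), using (9), $x\to\omega$ and $k_j,\,r_j-h_j=o(\sqrt N)$. This gives
$$\dot m_c=2\sin^2\theta\,\omega_cNR_c+\cos\theta\,I_c-I_{-c}+o(N)(R_++R_-).$$
Let $a=a_+\omega_+=a_-\omega_-$, and choose $\zeta>0$ so small that
$$\mu:=2a\sin^2\theta\,(1-\cos\theta-3\zeta)-3\zeta(a_++a_-)>0.$$
Consider a late time at which $e^G<\cos\theta+2\zeta$. Then $R_-\le(\cos\theta+3\zeta)R_+<R_+$, so $D_+\ge-3\zeta R_+$ and $D_-<0$. By (9), $I_+\ge-3\zeta NR_+$ and $I_-\le0$. Consequently
$$\dot G\ge(\mu-o(1))NR_+\ge R_+.$$
Apply Lemma 1 to $\log(\cos\theta+2\zeta)-G$, using $\int^\infty R_+=\infty$. Eventually $e^G\ge\cos\theta+2\zeta$, and hence eventually $R_-\ge(\cos\theta+\zeta)R_+$. Exchanging the classes gives the other inequality. □

### D.2 The exceptional set has measure zero

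By C.1, the complement of $\mathcal E_s$ consists of the points that lie in $\{\Phi>\beta\}$ or are carried there by the ideal flow. It is open, so $\mathcal E_s$ is measurable.

Since $g_s(z)\in\mathbb Rz+U$, each two-sphere $\mathbb S^{d-1}\cap(U\oplus\mathbb Re)$ with $e\in\mathcal K$ is invariant. It meets $\mathcal K$ only at $\pm e$. The Hessian of $\Phi_s$ at these points is $M_{-s}n_{-s}n_{-s}^\top-M_sn_sn_s^\top$ on $U$, which has negative determinant. They are therefore hyperbolic saddles, and the stable set of a hyperbolic saddle on a surface is an immersed curve. So $\mathcal E_s$ is null in each of these two-spheres, and Fubini's theorem shows that it is null in $\mathbb S^{d-1}$. □
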